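# The Limit Law of Error-Reducing Anti-Hebbian Learning for Line and Hyperplane Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Xu, Oja, and Suen gave an anti-Hebbian rule whose adaptive gain makes every step reduce the fitting error of the current input. We determine what this rule learns. In line fitting it converges for no vanishing, nonsummable gain sequence. Instead, the distribution of the fitted line tends to an explicit density, independent of the gains. For Gaussian data, infinitely many inputs then give a worse line than total least squares applied to three points. In dimension $n\ge3$ the rule finds the true hyperplane in probability from every initial state, and it does so with probability one exactly when $\sum\alpha_t^{n-1}<\infty$.*

**Keywords**—Anti-Hebbian learning, Minor components, Total least squares, Adaptive gain, Stochastic approximation, Cauchy noise.

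## 1. INTRODUCTION

A single linear unit can learn the principal component of its input (Oja, 1982). With the sign of learning reversed, it learns the minor component, which is the normal of the total least squares (TLS) hyperplane (Xu, Oja, & Suen, 1992). Xu et al. noticed that one large input can make this rule overshoot. They therefore introduced an adaptive gain, their eqn (11b), and proved that each step then brings the hyperplane closer to the current input. Their appendix averages several related rules, but not this one. Does a rule that improves the fit at every step eventually find the fit?

Three lines of work bear on the question. First, the stability and norm growth of minor component rules have been studied extensively (Oja, 1992; Cirrincione, Cirrincione, Hérault, & Van Huffel, 2002), although we know of no convergence analysis for this gain. Second, stochastic approximation has been extended to noise of infinite variance (Krasulina, 1969; Blanchet, Mijatović, & Yang, 2024). Recently, Nguyen, Nguyen, Nguyen, and Maguluri (2026) proved almost sure convergence under a global drift condition, for noise with a finite moment of order $p>1$ and nonincreasing, nonsummable gains with $\sum\alpha_t^p<\infty$. Third, unstable equilibria are known to be avoided under suitable bounded noise (Pemantle, 1990), and under conditions that make the update maps bi-Lipschitz (Qiu, Ma, Milzarek, & Zhang, 2026).

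These results do not decide the question. In dimension $n$, the noise of the rule has an infinite moment of order $n-1$, and its update maps are not injective. In the plane the noise does not even have a mean.

This paper answers the question in every dimension. The main result is an exact solution of the planar case, where the method of averaging fails. The same rule is then shown to be consistent in all higher dimensions, with a necessary and sufficient condition on the gains for almost sure convergence.

## 2. THE FITTING PROBLEM AND THE LEARNING RULE

Let the inputs $\mathbf x(0),\mathbf x(1),\ldots\in\mathbb R^n$ be independent copies of

$$\mathbf x=\mathbf s+\sigma\boldsymbol\xi,\qquad \sigma>0,\qquad E\|\mathbf s\|^n<\infty,\tag{1}$$

where $\boldsymbol\xi$ is standard Gaussian and independent of $\mathbf s$. Hyperplanes are fitted through the origin, as is usual after centering. We say that the data have the *true normal* $\mathbf u_*$, a unit vector, if $\mathbf s$ lies almost surely in $\mathbf u_*^\perp$ and in no smaller subspace. Then $\mathbf u_*$ is the minor eigenvector of $E(\mathbf x\mathbf x^T)$.

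The unit has weights $\mathbf m$, with an arbitrary $\mathbf m(0)\ne\mathbf 0$, and output $z=\mathbf m^T\mathbf x$. The rule is

$$\mathbf m(t+1)=\mathbf m-\frac{\alpha_t\,z}{\|\mathbf x\|^2-z^2/\|\mathbf m\|^2}\left[\mathbf x-\frac{z\,\mathbf m}{\|\mathbf m\|^2}\right],\tag{2a}$$

with the right side evaluated at time $t$. Unless a constant gain is specified, the gains are deterministic and satisfy only

$$0<\alpha_t<1,\qquad \alpha_t\to0,\qquad \tau_t=\sum_{j<t}\alpha_j\to\infty.\tag{2b}$$

Put $\mathbf u=\mathbf m/\|\mathbf m\|$. Then eqn (2a) reads

$$\mathbf m(t+1)=\|\mathbf m\|(\mathbf u+\alpha_t\mathbf g),\qquad \mathbf g=-\frac{(\mathbf u^T\mathbf x)\,\mathbf y}{\|\mathbf y\|^2},\qquad \mathbf y=\mathbf x-(\mathbf u^T\mathbf x)\mathbf u.\tag{3}$$

If $\theta$ is the angle between $\mathbf u$ and $\mathbf x$, then $\mathbf g$ is the spherical gradient of $\log|\sin\theta|$, and $\|\mathbf g\|=|\cot\theta|$. The adaptive gain has thus replaced the quadratic TLS criterion by a logarithmic potential.

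Only the direction $\pm\mathbf x/\|\mathbf x\|$ enters eqn (3). Let $a$ be its density relative to the uniform distribution. For $n=2$, we write $a$ as a $\pi$-periodic function of the polar angle $\psi$ of $\mathbf x$, with Fourier coefficients $\hat a_l=Ee^{-2il\psi}$.

**PROPOSITION 1.** *Under eqn (1), $a$ is continuous and $0<a_*\le a\le a^*<\infty$ for some constants $a_*,a^*$. If $n=2$, then also $\sum_l|l\hat a_l|<\infty$.*

All proofs are given in the Appendix.

*Remarks.* (a) The model includes all nondegenerate centered Gaussian laws. Elliptical laws have the same directions, so the results on eqn (2a) cover them too. (b) The adaptive-gain simulations of Xu et al. use their companion rule (11a), which agrees with eqn (2a) when $\|\mathbf m\|=1$. Our results apply to that rule if the weights are renormalized after each step. They do not cover its unnormalized form, or the optional threshold that those authors suggested for small denominators.

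## 3. THE LIMIT LAW IN LINE FITTING

Let $n=2$, and let $\phi_t$ be the polar angle of $\mathbf m(t)$ modulo $\pi$. Integrals written without a differential, and densities of angles, refer to $d\phi/\pi$ on $[0,\pi)$. Define the Carathéodory function of the data,

$$F(\zeta)=1+2\sum_{l\ge1}\hat a_l\zeta^l,\qquad|\zeta|\le1.\tag{4a}$$

Its real part at $\zeta=e^{2i\phi}$ is $a(\phi)$, so it has no zeros when $a>0$. Put

$$\rho(\phi)=\frac1{Z\,|F(e^{2i\phi})|^2},\qquad Z=\int|F|^{-2}.\tag{4b}$$

**THEOREM 1.** *Let $n=2$. Assume that the inputs are independent and identically distributed, with $a>0$ and $\sum|l\hat a_l|<\infty$. For every initial state and every gain sequence (2b):*

1. *The law of $\phi_t$ tends to $\rho$ in total variation. With a constant gain $\alpha$ there is a unique stationary law. Its distance from $\rho$ tends to zero with $\alpha$, and is $O(\alpha)$ if $a$ is smooth.*
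2. *For every bounded measurable $f$, with probability one,*
$$\frac1{\tau_t}\sum_{j<t}\alpha_jf(\phi_j)\to\int f\rho.\tag{5a}$$
*In particular, $\phi_t$ visits every interval infinitely often.*
3. *With probability one,*
$$\frac{\log\|\mathbf m(t)\|}{\tau_t}\to\frac1Z.\tag{5b}$$

The mechanism is as follows. An input within an angle $\alpha$ of $\mathbf m$ turns the line through an angle of order one. Such inputs arrive once in about $1/\alpha$ steps, which is also the time that learning takes. Lowering the gain therefore slows learning and forgetting equally.

*Remarks.* (a) The limit law determines the whole angular distribution of the data. Indeed, eqn (4b) shows that the Taylor coefficients of $-\log F$ are the Fourier coefficients of $\log\rho$ of positive index.

(b) The theorem concerns fresh inputs. Suppose instead that $N$ stored inputs are resampled with a constant gain. The update extends continuously to all pairs of angles, by eqn (A1) below. Hence, almost surely, every weak limit of the stationary laws as $N\to\infty$ is the unique stationary law in part 1.

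(c) Formally, the small-gain limit has the generator $(\operatorname{Im}F)\,\partial_\phi-a\,|\partial_\phi|$. This is a time change of the boundary trace of obliquely reflected Brownian motion in a disc. The stationary law of that motion is known (Harrison, Landau, & Shepp, 1985; Burdzy, Chen, Marshall, & Ramanan, 2017), and for the reflection angle $\arg F$ it leads to eqn (4b). Our proof works directly with the discrete rule and does not use this theory.

## 4. COMPARISON WITH TOTAL LEAST SQUARES

For Gaussian data everything can be evaluated in closed form.

**THEOREM 2.** *Let $\mathbf x$ be centered Gaussian in the plane, with $\kappa=\sqrt{\lambda_{\min}/\lambda_{\max}}\in(0,1)$, and measure $\phi$ from the minor eigenvector. Then*

$$\rho(\phi)=\frac1Z\,\frac{\cos^2\phi+\kappa^2\sin^2\phi}{\sin^2\phi+\kappa^2\cos^2\phi},\qquad Z=\frac1\kappa-1+\kappa,\tag{6a}$$

$$\mathcal E=\lim_{t\to\infty}E\sin^2\phi_t=\frac{\kappa(1-\kappa+2\kappa^2)}{2(1+\kappa^3)}.\tag{6b}$$

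*Let $\mathcal E_N$ be the value of $E\sin^2\phi$ for the TLS line through the origin fitted to $N$ points. For every $\kappa$,*

$$\max\{\mathcal E_3,\ \mathcal E_1/2\}<\mathcal E<\mathcal E_1.\tag{6c}$$

Table 1 shows that the gap widens as the data become cleaner.

**TABLE 1. The Mean of $\sin^2\phi$, Evaluated From the Exact Formulas**

| $\kappa$ | TLS, one point | Eqn (2a), infinitely many points | TLS, three points |
|---|---|---|---|
| 0.5 | 0.333 | 0.222 | 0.200 |
| 0.1 | 0.0909 | 0.0460 | 0.00990 |
| 0.01 | 0.00990 | 0.00495 | 0.000100 |

*Remarks.* (a) If the rule is averaged with a principal value, the result is $d\phi/d\tau=\operatorname{Im}F$ with constant $\|\mathbf m\|$. For Gaussian data this predicts $\phi\to0$ from every start except $\pi/2$. Both predictions are false.

(b) Batches do not help. For Gaussian data, the signed step $\cot\theta$ is a ratio of centered jointly Gaussian variables, and so has a Cauchy law. Averaging $\mathbf g$ over a batch of any size leaves the law of the process unchanged.

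(c) Averaging the outputs does help. By eqn (5a), the matrix $\tau_t^{-1}\sum_{j<t}\alpha_j\mathbf u(j)\mathbf u(j)^T$ tends almost surely to $\operatorname{diag}(1-\mathcal E,\mathcal E)$. Since $\mathcal E<1/2$, its principal eigenvector tends to the true normal, up to sign.

## 5. HYPERPLANE FITTING IN HIGHER DIMENSIONS

In dimension $n$, an input falls within an angle $\alpha$ of $\mathbf m$ with probability of order $\alpha^{n-1}$. For $n\ge3$, learning is therefore faster than forgetting.

**THEOREM 3.** *Let $n\ge3$, and let the data (1) have the true normal $\mathbf u_*$. For every initial state and every gain sequence (2b):*

1. *$|\mathbf u_*^T\mathbf u(t)|\to1$ in probability.*
2. *If $\sum\alpha_t^{n-1}<\infty$, this convergence holds with probability one.*
3. *If $\sum\alpha_t^{n-1}=\infty$, then with probability one the fitted hyperplanes are dense among all hyperplanes through the origin.*

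The gains need not be monotone, slowly varying, or square summable. Part 2 holds at the exponent $n-1$ itself, where the moment of $\mathbf g$ is infinite. For $n=2$, its summability condition contradicts eqn (2b), in agreement with Theorem 1.

## 6. CONCLUSIONS

Reducing the error at every step does not ensure that the fit is learned. For noisy hyperplane data in any dimension $n\ge2$, and vanishing nonsummable gains, the rule converges almost surely if and only if $\sum\alpha_t^{n-1}<\infty$. In line fitting this is impossible, and the unit samples lines from the density $1/(Z|F|^2)$. That density determines the angular distribution of the input, and its normalizing constant gives the growth rate of the weights.

## APPENDIX

We scale the data so that $\sigma=1$. The letters $c,C$ denote positive constants that depend only on the input law and may change between lines. A prime on a state variable denotes its value after one step.

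### 1. The Proof of Proposition 1

Given $\mathbf s$, the direction of $\mathbf x$ has the density

$$a_{\mathbf s}(\mathbf v)=C\int_0^\infty r^{n-1}e^{-\|r\mathbf v-\mathbf s\|^2/2}\,dr.$$

This is continuous, positive, and at most $C(1+\|\mathbf s\|)^{n-1}$. Averaging over $\mathbf s$ and symmetrizing gives the first claim, by dominated convergence.

For $n=2$, the third $\psi$-derivative of the exponential is bounded by $C(1+r)^3e^{-\|r\mathbf v-\mathbf s\|^2/4}$. Hence $\int|\partial_\psi^3a_{\mathbf s}|\,d\psi\le C(1+\|\mathbf s\|)^3$, and

$$|\hat a_l|\le E\min\{1,\ C(1+\|\mathbf s\|)^3/|l|^3\}.$$

Multiplying by $|l|$ and summing gives at most $CE(1+\|\mathbf s\|)^2$. QED.

### 2. The Proof of Part (1) of Theorem 1

*The update as a Möbius map.* In complex notation, eqn (3) is $m'=m(1+i\alpha\cot\theta)$, where $\theta=\phi-\psi$. Put $\zeta=e^{2i\phi}$ and $\eta=e^{-2i\theta}$, and regard $\pi$-periodic functions as functions on the unit circle. Given $\zeta$, the variable $\eta$ has the density $a(\zeta\eta)$. The function $h(\eta)=(1+\eta)/(1-\eta)$ equals $-i\cot\theta$ on the circle, so

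$$\zeta'=\zeta M(\eta),\qquad M(\eta)=\frac{1-\alpha h(\eta)}{1+\alpha h(\eta)}=\frac{q-\eta}{1-q\eta},\qquad q=\frac{1-\alpha}{1+\alpha}.\tag{A1}$$

The map $M$ is an involution of the circle, on which $|dM/d\eta|\ge(1-q)/(1+q)=\alpha$. Thus the transition kernel $P_\alpha$ has density at least $a_*\alpha$. For probability laws $\nu,\mu$, Doeblin's argument gives, in total variation,

$$\|\nu P_\alpha-\mu P_\alpha\|\le(1-a_*\alpha)\|\nu-\mu\|.\tag{A2}$$

We shall show that $\|\rho P_\alpha-\rho\|=o(\alpha)$.

*The coefficients of $M^k$.* For $k\ge1$ and $|\eta|<1$, write

$$M^k=\sum_{l\ge0}c_{kl}\eta^l,\qquad M^k-1+2k\alpha h=\sum_{l\ge0}R_{kl}\eta^l.$$

All coefficients are real. We claim that

$$|R_{kl}|\le Ck\alpha\min\{1,\ k(l+1)\alpha\}.\tag{A3}$$

In the disc, $\operatorname{Re}h>0$, $|M|\le1$, and $1-M^k=\alpha h\sum_{j=0}^{k-1}(M^j+M^{j+1})$. This identity gives $|1-M^k|\le2k\alpha|h|$. Inserting that bound into the same identity gives

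$$|M^k-1+2k\alpha h|\le2k^2\alpha^2|h|^2\le\frac{8k^2\alpha^2}{|1-\eta|^2}.$$

Evaluation at $\eta=0$ proves eqn (A3) for $l=0$. Also, because $|1+\alpha h|\ge1$,

$$\left|\frac{dM^k}{d\eta}\right|\le\frac{4k\alpha}{|1-\eta|^2}.$$

For $l\ge1$, apply Cauchy's formula on the circle of radius $r=\sqrt{l/(l+1)}$. There $r^{-l}\le\sqrt e$, and $|1-\eta|^{-2}$ has mean $l+1$. The two displays yield $|R_{kl}|\le Ck^2\alpha^2(l+1)$ and $|c_{kl}|\le Ck\alpha$. Since $R_{kl}=c_{kl}+4k\alpha$, eqn (A3) follows.

*The cancellation.* By Wiener's lemma, $1/F$ has an absolutely convergent Fourier series. So does its derivative $-F^{-2}\,dF/d\zeta$. Hence $\sum(1+|j|)|\hat\rho_j|<\infty$.

By eqn (A1), $E[\overline{\zeta'}^{\,k}\mid\zeta]=\bar\zeta^k\sum_{l\ge0}c_{kl}\hat a_l\zeta^l$. Since $h=1+2\sum_{l\ge1}\eta^l$, integration against $\rho$ gives

$$\widehat{(\rho P_\alpha)}_k=\hat\rho_k-2k\alpha\,\widehat{(F\rho)}_k+\sum_{l\ge0}R_{kl}\hat a_l\hat\rho_{k-l}.\tag{A4}$$

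Now $F\rho=1/(Z\bar F)$, and $1/F$ is analytic in the disc. Therefore the middle term vanishes for every $k\ge1$.

The coefficients of negative index are the conjugates of these, and both laws have mass one. Thus $\|\rho P_\alpha-\rho\|\le\alpha\,\varepsilon(\alpha)$, where

$$\varepsilon(\alpha)=C\sum_{k\ge1,\ l\ge0}k\min\{1,k(l+1)\alpha\}\,|\hat a_l|\,|\hat\rho_{k-l}|.$$

Since $k\le l+|k-l|$, dominated convergence gives $\varepsilon(\alpha)\to0$. If $a$ is smooth, both coefficient sequences decay rapidly, and $\varepsilon(\alpha)=O(\alpha)$.

By eqn (A2), the distance $D_t$ between the law of $\phi_t$ and $\rho$ satisfies

$$D_{t+1}\le(1-a_*\alpha_t)D_t+\alpha_t\varepsilon(\alpha_t).$$

Under eqn (2b), this implies $D_t\to0$. For a constant gain, eqn (A2) gives a unique stationary law, and its distance from $\rho$ is at most $\varepsilon(\alpha)/a_*$. QED.

### 3. The Proof of Parts (2) and (3) of Theorem 1

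Let $|f|\le1$. By part 1, the expectation of the average in eqn (5a) tends to $\int f\rho$. By eqn (A2), for $j\le k$,

$$|\operatorname{Cov}(f(\phi_j),f(\phi_k))|\le2\prod_{j\le i<k}(1-a_*\alpha_i).$$

The sum $\sum_{k\ge j}\alpha_k\prod_{j\le i<k}(1-a_*\alpha_i)$ telescopes and is at most $1/a_*$. The average therefore has variance at most $C/\tau_t$. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along the times at which $\tau_t$ first exceeds $k^2$, for $k=1,2,\ldots$. Boundedness of $f$ extends it to all $t$. Indicators of intervals with rational endpoints give the last claim of part 2.

The increment of $\log\|\mathbf m\|$ is $L=\frac12\log(1+\alpha^2\cot^2\theta)$. Substituting $y=\alpha^{-1}\tan\theta$ gives

$$E[L\mid\phi]=\frac\alpha{2\pi}\int_{\mathbb R}\log(1+y^{-2})\,\frac{a(\phi-\arctan\alpha y)}{1+\alpha^2y^2}\,dy=\alpha\,(a(\phi)+o(1)),$$

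uniformly in $\phi$, because $\int_{\mathbb R}\log(1+y^{-2})\,dy=2\pi$. The same substitution gives $E[L^2\mid\phi]\le C\alpha$.

Since $\sum\alpha_t/\tau_{t+1}^2<\infty$, the martingale strong law shows that the centered increments sum to $o(\tau_t)$. By part 2, the limit in eqn (5b) is therefore

$$\int a\rho=\frac1Z\int\operatorname{Re}\frac1F=\frac1{ZF(0)}=\frac1Z.$$

QED.

### 4. The Proof of Theorem 2

Take the covariance to be $\Sigma=\operatorname{diag}(\kappa^2,1)$, and put $r=(1-\kappa)/(1+\kappa)$. Radial integration gives

$$a(\psi)=\frac{\kappa}{\cos^2\psi+\kappa^2\sin^2\psi}=\frac{1-r^2}{|1+re^{2i\psi}|^2}.$$

Thus $F(\zeta)=(1-r\zeta)/(1+r\zeta)$, and $|F|^{-2}$ is the ratio in eqn (6a).

The normal of the line through one point has the density

$$\rho_1(\phi)=\frac{\kappa}{\sin^2\phi+\kappa^2\cos^2\phi}=\sum_{k\in\mathbb Z}r^{|k|}e^{2ik\phi}.$$

Hence $\mathcal E_1=(1-r)/2=\kappa/(1+\kappa)$. Also $|F|^{-2}=(\kappa+\kappa^{-1})\rho_1-1$, which gives $Z$ and shows that $\rho=\rho_1+(\rho_1-1)/Z$. Therefore

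$$\mathcal E=\mathcal E_1+\frac{\mathcal E_1-1/2}{Z}=\mathcal E_1\left[1-\frac{1-\kappa}{2(1-\kappa+\kappa^2)}\right].$$

This proves eqn (6b) and $\mathcal E_1/2<\mathcal E<\mathcal E_1$.

For three points, $W=\sum\mathbf x_i\mathbf x_i^T$ has a Wishart density proportional to $\exp(-\frac12\operatorname{tr}\Sigma^{-1}W)$. Use as coordinates its eigenvalues $l_1>l_2>0$ and the angle $\phi$ of its minor eigenvector. The Jacobian is $l_1-l_2$, and

$$\operatorname{tr}\Sigma^{-1}W=(l_1-l_2)(\kappa^{-2}\sin^2\phi+\cos^2\phi)+l_2\operatorname{tr}\Sigma^{-1}.$$

Integrating out the eigenvalues leaves a density proportional to $\rho_1^2$. Its mean of $\cos2\phi$ is $2r/(1+r^2)$, by the Fourier series of $\rho_1$. Thus

$$1-2\mathcal E_3=\frac{1-\kappa^2}{1+\kappa^2},\qquad 1-2\mathcal E=\frac{(1-\kappa)(1+\kappa^2)}{1+\kappa^3}.$$

The first quantity is the larger, because $(1+\kappa)(1+\kappa^3)-(1+\kappa^2)^2=\kappa(1-\kappa)^2>0$. QED.

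### 5. One-Step Estimates for Theorem 3

Put $d=n-1\ge2$ and $p=\mathbf u_*^T\mathbf u$. Write $\mathbf g=G\boldsymbol\omega$, with $G=\|\mathbf g\|$. Then

$$p'=p\cos\Delta+(\mathbf u_*^T\boldsymbol\omega)\sin\Delta,\qquad\Delta=\arctan(\alpha G),\qquad|p'-p|\le\min\{2,\alpha G\}.\tag{A5}$$

In this section, expectations are conditional on $\mathbf u$. Let $E_0$ refer to uniformly distributed input directions. By Proposition 1, $a_*E_0\le E\le a^*E_0$ on nonnegative functions of $\mathbf g$.

Under $E_0$, the vector $\boldsymbol\omega$ is uniform on the unit sphere of $\mathbf u^\perp$ and independent of $G$. The density of $G$ is proportional to $(1+G^2)^{-(d+1)/2}$. In particular, its tail has order $y^{-d}$ and $EG^{3/2}\le C$. A change of variables shows that the density $j_\alpha$ of $\Delta$ under $E_0$ satisfies

$$c\,\alpha^d\cos^{d-1}\Delta\le j_\alpha(\Delta)\le C/\alpha.\tag{A6}$$

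Write $\mathbf u_*^T\boldsymbol\omega=\sqrt{1-p^2}\,\omega_1$, where $\omega_1$ is a coordinate of $\boldsymbol\omega$. Given $\boldsymbol\omega$, the value $p'$ is a sinusoid in $\Delta$ of amplitude at least $|\omega_1|$. By eqn (A6), the conditional $E_0$-probability of $|p'|\le\epsilon\alpha$ is at most $\min\{1,C\epsilon/|\omega_1|\}$. Since $E_0|\omega_1|^{-1/2}<\infty$, we get $P(|p'|\le\epsilon\alpha)\le C\sqrt\epsilon$, and so

$$E(\alpha/|p'|)^{1/3}\le C.\tag{A7}$$

**LEMMA 1.** *We have $Ep'=p(1+\alpha\Gamma)$, with $\Gamma\ge\gamma(\mathbf u)-C\sqrt\alpha$. Here $\gamma\ge0$ does not depend on $\alpha$, and is bounded away from zero on each set $\{|p|\le1-\epsilon\}$, $\epsilon>0$.*

*Proof.* Put $\chi=(1+\alpha^2G^2)^{-1/2}$, so that $p'=\chi(p+\alpha\mathbf u_*^T\mathbf g)$. First,

$$0\le E(1-\chi)\le E\min\{1,\alpha^2G^2\}\le C\alpha^{3/2}.$$

Given $\mathbf s$, the variables $z=\mathbf u^T\mathbf x$ and $\mathbf y$ are independent Gaussians. Their means are $z_0=\mathbf u^T\mathbf s$ and $\mathbf y_0=\mathbf s-z_0\mathbf u$, and $\mathbf u_*^T\mathbf y_0=-z_0p$.

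Condition further on $|z|$ and $\|\mathbf y\|$, which fixes $\chi$. The conditional mean of $z$ is $z\tanh(z_0z)$. That of $\mathbf y/\|\mathbf y\|^2$ is $K(\|\mathbf y\|\|\mathbf y_0\|)\,\mathbf y_0$, where

$$K(\lambda)=\frac{E_0[\omega_1e^{\lambda\omega_1}]}{\lambda\,E_0e^{\lambda\omega_1}},\qquad K(0)=\frac1d.$$

The function $K$ is positive, continuous, and bounded. Consequently,

$$E[\chi\,\mathbf u_*^T\mathbf g]=p\,E\big[\chi\,z_0z\tanh(z_0z)\,K(\|\mathbf y\|\|\mathbf y_0\|)\big].$$

Define $\gamma(\mathbf u)$ as the last expectation with $\chi$ replaced by its lower bound $\|\mathbf y\|/\|\mathbf x\|$. The integrand is nonnegative and continuous in $\mathbf u$, so $\gamma$ is lower semicontinuous by Fatou's lemma. It vanishes only if $\mathbf u^T\mathbf s=0$ almost surely, that is, only at $\pm\mathbf u_*$. Compactness finishes the proof. QED.

The drift vanishes on the equator $p=0$. The next lemma prevents trapping there, however irregular the gains are. It uses a self-similar test function, in the spirit of Armstrong and Zeitouni (2016). Put

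$$f(v)=(1+v^2)^{-1/2},\qquad V_r(p)=r^{-\beta}f(p/r).$$

**LEMMA 2.** *There are $\beta,\bar\alpha,c,C>0$ with the following property. For every $\alpha\le\bar\alpha$ and $r'\in(0,1]$ there is $r\in[\alpha,1]$ such that, for all $\mathbf u$,*

$$EV_{r'}(p')\le(1-c\alpha)V_r(p)+C\alpha.\tag{A8}$$

*Proof.* For $0<b\le1$, let $w(b)=E_0\min\{b^2G^2,bG\}$. The tail of $G$ gives

$$w(b)\le Cb^{3/2},\qquad w(b)\le CE_0\min\{b^2G^2,1\}.\tag{A9}$$

*Step 1: a Taylor estimate.* Suppose $b=\alpha/r'\le1$. Put $v=p/r'$ and $D=(p'-p)/r'$, so that $|D|\le bG$. Let $R=f(v+D)-f(v)-f'(v)D$. The inequalities $f(v+D)\le(1+|D|)f(v)$, $|f'|\le f$, and $|f''|\le2f$ give

$$R\le2f(v)\min\{D^2,|D|\}.$$

If $|v|\le1/8$, we also have

$$R\le-c\min\{D^2,1\}+2|v|\min\{D^2,|D|\}.$$

For $|D|\le1/2$, this holds because $f''\le-c$ on $[-5/8,5/8]$. For $|D|>1/2$, it holds because $f(v+D)-f(v)\le f(3/8)-f(1/8)<0$ and $|f'(v)|\le|v|$.

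Moreover, $|v|\le1/8$ implies $|p|\le1/8$. On the event $|\mathbf u_*^T\boldsymbol\omega|\ge1/2$, eqn (A5) then gives $|p'-p|\ge\frac38\sin\Delta$, and hence $|D|\ge\frac14\min\{bG,1\}$. Under $E_0$, this event is independent of $G$ and has probability at least $c$. By eqn (A9), $E\min\{D^2,1\}\ge cw(b)$.

Thus $ER\le-c_1w(b)$ for $v$ in a fixed neighborhood of zero, while $ER\le2a^*f(v)w(b)$ for all $v$. With $S(v)=v^2/(1+v^2)$, these combine into

$$ER\le f(v)\,(C_1S(v)-c_1)\,w(b).$$

*Step 2: a change of scale.* Let $J$ be the indicator of $|p|>1/2$. By Lemma 1, there is $c_0\in(0,1]$ with $\Gamma\ge c_0-2J$ for small $\alpha$. Since $f'(v)ED=-\alpha\Gamma f(v)S(v)$,

$$Ef(p'/r')\le f(v)\exp\{\ell S(v)-c_1w(b)+2\alpha J\},\qquad\ell=C_1w(b)-c_0\alpha.$$

The function $\ell\mapsto\log f(ve^{-\ell})$ has slope $S(v)$ at zero and second derivative at least $-1/2$. Hence $f(v)e^{\ell S(v)}\le f(ve^{-\ell})e^{\ell^2/4}$.

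Fix $b_0\le1/2$ with $C_1^2w(b_0)\le2c_1$. For $b\le b_0$, put $r=r'e^\ell$. Since $\ell^2\le C_1^2w(b)^2+\alpha^2$,

$$Ef(p'/r')\le f(p/r)\exp\{-c_1w(b)/2+\alpha^2+2\alpha J\}.\tag{A10}$$

For small $\alpha$ we have $r\ge2\alpha e^{-\alpha}\ge\alpha$. We also have $r\le1$. This is clear if $\ell\le0$. If $\ell>0$, eqn (A9) forces $r'\le C\alpha^{1/3}$, while $\ell$ is bounded.

*Step 3: the case $r'\ge\alpha/b_0$.* Multiply eqn (A10) by $r'^{-\beta}=r^{-\beta}e^{\beta\ell}$. If $\beta C_1\le c_1/2$ and $\alpha\le\beta c_0/2$, then

$$EV_{r'}(p')\le V_r(p)\exp\{-\beta c_0\alpha/2+2\alpha J\}.$$

When $J=1$ and $\beta\le1$, we have $V_r(p)\le r^{1-\beta}/|p|\le2$. This proves eqn (A8) in this case.

*Step 4: the case $r'<r_0=\alpha/b_0$.* Take the $r$ that Step 2 assigns to $r_0$. The ratio $r/r_0$ lies between two positive constants. Since $f(p'/r')\le f(p'/r_0)$, eqn (A10) gives, for small $\alpha$,

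$$Ef(p'/r')\le e^{-c_2}f(p/r),\qquad c_2=c_1w(b_0)/4.\tag{A11}$$

The ratio $X=f(p'/r')/f(p'/r_0)$ is at most $1$ and at most $(r'/r_0)(1+r_0/|p'|)$. By eqn (A7), $EX^3\le EX^{1/3}\le C(r'/r_0)^{1/3}$. Hölder's inequality with exponents $3/2$ and $3$ gives

$$Ef(p'/r')\le f(p/r_0)\,E[(1+G)X]\le C_2(r'/r)^{1/9}f(p/r).\tag{A12}$$

Take the geometric mean of eqns (A11) and (A12), with weights $1-9\beta$ and $9\beta$. For a sufficiently small fixed $\beta$, it yields $EV_{r'}(p')\le e^{-c_2/2}V_r(p)$. Choosing $\bar\alpha$ after $\beta$ proves eqn (A8). QED.

### 6. The Proof of Theorem 3

*Part 1.* Fix $t_0$ with $\alpha_t\le\bar\alpha$ for $t\ge t_0$. Given $T>t_0$ and $\delta\in(0,1]$, set $r_T=\delta$. Use Lemma 2 backwards to choose deterministic scales $r_{T-1},\ldots,r_{t_0}$. Then

$$EV_\delta(p_T)\le\alpha_{t_0}^{-\beta}\prod_{t_0\le t<T}(1-c\alpha_t)+C/c.$$

Since $V_\delta(p)\ge\delta^{-\beta}/\sqrt2$ for $|p|\le\delta$,

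$$\limsup_{T\to\infty}P(|p_T|\le\delta)\le C\delta^\beta.\tag{A13}$$

Let $\mathcal F_t$ be the history that determines $\mathbf m(t)$. Lemma 1 and Jensen's inequality give

$$E[\,|p_{t+1}|\mid\mathcal F_t]\ge|p_t|+\alpha_t|p_t|\gamma(\mathbf u(t))-C\alpha_t^{3/2}.\tag{A14}$$

Fix $\epsilon>0$, and use eqn (A13) to choose $\delta$ with $P(|p_t|\le\delta)\le\epsilon$ for large $t$. Put $Y_t=E|p_t|$. If $Y_t\le1-3\epsilon$, then $P(\delta<|p_t|\le1-\epsilon)\ge\epsilon$. For large $t$, eqn (A14) then gives $Y_{t+1}\ge Y_t+c_\epsilon\alpha_t$ with $c_\epsilon>0$. In all cases, $Y_{t+1}\ge Y_t-C\alpha_t^{3/2}$. By eqn (2b), $\liminf Y_t\ge1-3\epsilon$. This proves part 1.

*Part 2.* We control the noise on blocks of time, as in Benaïm (1999). Let $N_t=|p_{t+1}|-E[\,|p_{t+1}|\mid\mathcal F_t]$. By eqn (A5) and the tail of $G$,

$$E[N_t^2\mid\mathcal F_t]\le C\alpha_t^{3/2},\qquad E|N_t|^{4d}\le C\alpha_t^d.$$

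Divide time into consecutive blocks $I$ with $1\le\sum_I\alpha_t<2$. Let $N_I^*$ be the largest absolute partial sum of the $N_t$ in $I$. For martingale differences and $k\ge2$, the inequality of Burkholder (1973, Theorem 21.1) gives

$$E(N_I^*)^k\le C_kE\Big(\sum_IE[N_t^2\mid\mathcal F_t]\Big)^{k/2}+C_k\sum_IE|N_t|^k.$$

Take $k=4d$. Since $\sum_I\alpha_t^{3/2}\le2\max_I\sqrt{\alpha_t}$, both terms are at most $C\sum_I\alpha_t^d$. These bounds are summable over the blocks, so $N_I^*\to0$ almost surely. Consequently, as $j\to\infty$, uniformly in $t>j$,

$$\Big|\sum_{j\le i<t}N_i\Big|\le o(1)\,(1+\tau_t-\tau_j).\tag{A15}$$

By part 1, $\limsup|p_t|=1$ almost surely. Suppose that $|p_t|$ does not converge. Then, for some $\epsilon\in(0,1/2)$, there are arbitrarily late times $j<t$ with $|p_j|\ge1-\epsilon$, $|p_t|\le1-2\epsilon$, and all intermediate values between these levels. Equations (A14) and (A15) give

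$$-\epsilon\ge|p_t|-|p_j|\ge c_\epsilon(\tau_t-\tau_j)-o(1)\,(1+\tau_t-\tau_j).$$

This is impossible for large $j$, which proves part 2.

*Part 3.* By eqn (A6), the next normal $\pm\mathbf u'$ has density at least $c\alpha^d|\mathbf u^T\mathbf u'|^{d-1}$ relative to the uniform law. For a nonempty open set $O$ of normals, the integral of $|\mathbf u^T\mathbf u'|^{d-1}$ over $O$ is a positive continuous function of $\mathbf u$. Hence

$$P(\pm\mathbf u(t+1)\in O\mid\mathcal F_t)\ge c_O\,\alpha_t^d.$$

If $\sum\alpha_t^d=\infty$, the conditional Borel–Cantelli lemma shows that $O$ is almost surely visited infinitely often. Applying this to a countable base of open sets proves part 3. QED.
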